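\documentclass[a4paper,10pt]{scrartcl}
\usepackage[british]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\st}{\quad\text{s.t.}\quad}
\newcommand{\NLP}{\textnormal{NLP}}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large\bfseries A Short Proof of Local Convergence, with a Linear Error Bound, for the Scholtes-type Regularization of Cardinality Constrained Optimization Problems}

\bigskip
Claude. Autonomous unpublished manuscript
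\end{center}

\begin{abstract}
We give a short proof of the local convergence theorem of Bucher and Schwartz for the Scholtes-type regularization of cardinality constrained problems.
The first order part rests on one inequality: the normalized multipliers of the relaxed constraints are bounded by the auxiliary variables.
The second order part needs one linearisation of the stationarity equation.
Under the original assumptions, the same argument bounds the error by a multiple of the regularization parameter, and this order is sharp.
\end{abstract}

\section{Introduction}

This article is about the cardinality constrained problem
\begin{equation}\label{eq:cc}
	\min_{x\in\R^n}\ f(x) \st g(x)\le0,\quad h(x)=0,\quad \|x\|_0\le\kappa,
\end{equation}
in which at most $\kappa$ components of $x$ may differ from zero.

With an auxiliary variable $y$ and the constraints $x_iy_i=0$, problem \eqref{eq:cc} becomes a continuous program \cite{BKS2016,FMPSW2013}, for which tailored constraint qualifications and stationarity concepts are available \cite{BKS2016,CKS2016}.
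Following Scholtes \cite{S2001}, one can relax these constraints to $|x_iy_i|\le t$ and compute KKT points for $t\downarrow0$, see \cite{BBCS2017}.
The main theorem of Bucher and Schwartz \cite[Theorem 4.5]{BS2017} describes this method near a strict local minimum satisfying a Mangasarian--Fromovitz-type constraint qualification.
It states that KKT points exist, that their accumulation points are S-stationary, and that they converge to the minimum if a second order condition holds.

The proof in \cite{BS2017} combines several results.
Two are imported from \cite[Theorems 3.1 and 3.2]{BBCS2017}: limits of KKT points are S-stationary, and the regularized programs satisfy MFCQ.
Each has its own asymptotic analysis of the multipliers.
A third argument of this kind bounds the multipliers of M-stationary points \cite[Proposition 3.11]{BS2017}.
These points are then shown to be locally unique by means of an auxiliary primal-dual function, following Guo, Lin and Ye \cite{GLY2013}, and a covering argument makes this uniform in $y$ \cite[Theorem 3.12 and Corollary 3.13]{BS2017}.

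The later work known to us has other assumptions or conclusions.
Mehlitz \cite{M2019} extends the argument of \cite{GLY2013} to disjunctive programs under a linear independence condition.
L\"ammel and Shikhman \cite{LS2022} regularize a perturbed reformulation and assume nondegeneracy, which includes linear independence.
Broesamle \cite{B2026} obtains M-stationary limits for a general class of regularizations.

We prove all four parts of the theorem, quoting only the classical Fritz John rule.
Two observations replace the results listed above.
\begin{itemize}
	\item If the Fritz John multipliers are normalized in the $1$-norm, the multiplier $\eta_i$ of $|x_iy_i|\le t$ satisfies $|\eta_i|\le y_i$.
	This inequality survives the limit $t\downarrow0$.
	It places the local minima, the KKT points and their limits in one compact set on which the multiplier of $f$ is positive.
	\item If the stationarity equation is multiplied by the limit of the directions from the minimum to the KKT points, the gradients of $g$ and $h$ at the minimum drop out exactly.
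	One linearisation then shows both that this direction is critical and that it violates the second order condition, unless the error is $O(t)$.
\end{itemize}
The bound $O(t)$ is not contained in \cite{BS2017}.
For complementarity constraints, distance estimates for the Scholtes regularization were given by Ralph and Wright \cite{RW2004}.

Both observations have precursors.
The idea of comparing multipliers through the active constraint $\sum_iy_i=n-\kappa$ is used asymptotically in \cite{BBCS2017}, where it is credited to work on chance constraints, see \cite{AB2016}.
Linearising along a limiting direction is a standard device in the stability theory of KKT systems, see for example \cite{IKS2013,R1982}.
The existence of local minima of the regularized programs is shown by the same compactness argument as in \cite[Theorem 4.3]{BS2017}.
What we add is the inequality $|\eta_i|\le y_i$, and a form of the linearisation which applies directly to the regularized programs.

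Section \ref{sec:first} collects the definitions.
Section \ref{sec:second} contains the second order argument, which also yields the uniqueness theorem of \cite{BS2017} for M-stationary points.
The multiplier inequality and the main theorem are proved in Section \ref{sec:scholtes}.

We write $e$ for the vector of ones, $e_i$ for the unit vectors, $x\circ y$ for the componentwise product and $\supp(x)$ for the set of indices with $x_i\ne0$, so that $\|x\|_0=|\supp(x)|$.
The open ball $B_r(x)$ refers to a fixed norm $\|\cdot\|$, and $Dg$ is the Jacobian of $g$.
The functions $f:\R^n\to\R$, $g:\R^n\to\R^m$ and $h:\R^n\to\R^p$ are continuously differentiable, and $\kappa$ is an integer with $0\le\kappa<n$.

\section{Stationarity Concepts and Constraint Qualifications}\label{sec:first}

Let $\cX$ be the feasible set of \eqref{eq:cc}, let $I_g(x):=\{i\mid g_i(x)=0\}$, and put
\[
	X:=\{x\in\R^n\mid g(x)\le0,\ h(x)=0\},\qquad Y:=\{y\in\R^n\mid 0\le y\le e,\ e^Ty\ge n-\kappa\}.
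\]
The continuous reformulation of \eqref{eq:cc} is
\begin{equation}\label{eq:ref}
	\min\ f(x)\st (x,y)\in Z:=\{(x,y)\in X\times Y\mid x\circ y=0\}.
\end{equation}
A point $x$ lies in $\cX$ exactly when $(x,y)\in Z$ for some $y$.
We call $(x^*,y^*)\in Z$ a \emph{strict local minimum of \eqref{eq:ref} with respect to $x$} if $f(x)>f(x^*)$ for all $(x,y)\in Z$ near $(x^*,y^*)$ with $x\ne x^*$.

For $\omega=(\lambda,\mu,\gamma)\in\R^m\times\R^p\times\R^n$ let $L(x,\omega):=f(x)+\lambda^Tg(x)+\mu^Th(x)+\gamma^Tx$, and consider the conditions
\begin{equation}\label{eq:stat}
	\nabla_xL(x,\omega)=0,\qquad \lambda\ge0,\qquad \lambda\circ g(x)=0.
\end{equation}
The next two definitions are those of \cite{BKS2016,CKS2016}, written without index sets.

\begin{definition}
	Let $(x,y)\in Z$ and let $\omega$ satisfy \eqref{eq:stat}.
	\begin{enumerate}[label=(\alph*)]
		\item If $\gamma\circ x=0$, then $\omega$ is an \emph{M-multiplier} of $x$, and $x$ and $(x,y)$ are \emph{M-stationary}.
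		\item If $\gamma_i=0$ whenever $y_i=0$, then $\omega$ is an \emph{S-multiplier} of $(x,y)$, and $(x,y)$ is \emph{S-stationary}.
	\end{enumerate}
\end{definition}

\begin{definition}
	For $x^*\in\cX$ consider the system
	\begin{equation}\label{eq:cq}
		Dg(x^*)^T\lambda+Dh(x^*)^T\mu+\gamma=0,\qquad\lambda\ge0,\qquad\lambda\circ g(x^*)=0,\qquad\gamma\circ x^*=0.
	\end{equation}
	\begin{enumerate}[label=(\alph*)]
		\item \emph{CC-MFCQ} holds at $x^*$ if $\omega=0$ is the only solution.
		\item \emph{CC-CPLD} holds at $x^*$ if, for every solution $\omega\ne0$, the gradients $\nabla g_i(x)$, $\nabla h_i(x)$, $e_i$ belonging to the nonzero entries of $\omega$ are linearly dependent for all $x$ near $x^*$.
	\end{enumerate}
\end{definition}

We use the Fritz John rule in the following form, which is the smooth case of \cite[Theorem 6.1.1]{C1983}.

\begin{theorem}[Fritz John Rule]\label{thm:fj}
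	Let $P$ be a convex polyhedron, let $\varphi,G,H$ be continuously differentiable, and let $z$ be a local minimum of $\varphi$ on $\{z\in P\mid G(z)\le0,\ H(z)=0\}$.
	Then there is $(\alpha,u,v)\ne0$ with $\alpha\ge0$, $u\ge0$ and $u\circ G(z)=0$ such that
	$-\big(\alpha\nabla\varphi(z)+DG(z)^Tu+DH(z)^Tv\big)$
	is a nonnegative combination of the outer normals of the inequalities of $P$ active at $z$.
\end{theorem}

\section{Second Order Conditions}\label{sec:second}

In this section $f,g,h$ are twice continuously differentiable.

\begin{definition}
	The \emph{critical cone} at $(x^*,y^*)\in Z$ is
	\begin{align*}
		\cC(x^*,y^*):=\{d\in\R^n\mid\ &\nabla f(x^*)^Td\le0,\quad \nabla g_i(x^*)^Td\le0\ \ (i\in I_g(x^*)),\\
		&Dh(x^*)d=0,\quad d\circ y^*=0\},
	\end{align*}
	and $\cC_\cX(x^*)$ is the union of the cones $\cC(x^*,y)$ over all $y$ with $(x^*,y)\in Z$.
\end{definition}

The CC-critical cone of \cite{BS2017} consists of pairs $(d_x,d_y)$, and $\cC(x^*,y^*)$ is its projection onto $d_x$.
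Only this projection enters the second order conditions there, which have the form
\begin{equation}\label{eq:soc}
	d^T\nabla^2_{xx}L(x^*,\omega)\,d>0.
\end{equation}

\subsection{Sequences of Almost Stationary Points}

The following lemma contains all the second order analysis we need.

\begin{lemma}\label{lem:direction}
	Let $(x^k,y^k,\omega^k)\to(x^*,\bar y,\bar\omega)$, where $(x^k,y^k)\in X\times Y$, the pair $(x^k,\omega^k)$ satisfies \eqref{eq:stat}, and $s_k:=\|x^k-x^*\|>0$.
	Assume that
	\begin{equation}\label{eq:almost}
		y^k\circ x^k=o(s_k),\qquad 0\le\gamma^k\circ x^k=o(s_k).
	\end{equation}
	Then $(x^*,\bar y)\in Z$, $\bar\omega$ is an M-multiplier of $x^*$, and $d^T\nabla^2_{xx}L(x^*,\bar\omega)d\le0$ for some $d\in\cC(x^*,\bar y)\setminus\{0\}$.
\end{lemma}

\begin{proof}
	The first two claims follow by continuity.
	Pass to a subsequence on which $(x^k-x^*)/s_k\to d\neq0$ and $I_g(x^k)$ is a fixed set $J$.
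	Then $J\subseteq I_g(x^*)$.
	Difference quotients give $Dh(x^*)d=0$ and $\nabla g_i(x^*)^Td\le0$ for $i\in I_g(x^*)$, with equality for $i\in J$.
	Put $Q:=\nabla^2_{xx}L(x^*,\bar\omega)$.
	Since $\omega^k\to\bar\omega$,
	\[
		0=\nabla_xL(x^k,\omega^k)=\nabla_xL(x^*,\omega^k)+s_kQd+o(s_k).
	\]
	Multiply by $d$.
	The gradients of $g$ and $h$ drop out because $\supp(\lambda^k)\subseteq J$, and we are left with
	\begin{equation}\label{eq:key}
		\nabla f(x^*)^Td+\sum_{i=1}^n\gamma_i^kd_i+s_k\,d^TQd=o(s_k).
	\end{equation}

	Let $d_i\ne0$.
	Then $|x_i^k|/s_k$ tends to $|d_i|$ if $x_i^*=0$ and to $\infty$ otherwise, so \eqref{eq:almost} gives $\bar y_i=\bar\gamma_i=0$.
	Hence $d\circ\bar y=0$, and the limit of \eqref{eq:key} is $\nabla f(x^*)^Td=0$.
	This shows $d\in\cC(x^*,\bar y)$.

	Again let $d_i\neq0$.
	If $x_i^*=0$, then $x_i^k$ eventually has the sign of $d_i$, so $\gamma_i^kd_i\ge0$ by \eqref{eq:almost}.
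	If $x_i^*\ne0$, then $\gamma_i^k=o(s_k)$.
	Dividing \eqref{eq:key} by $s_k$ therefore yields $d^TQd\le0$.
\end{proof}

\subsection{Local Uniqueness of M-stationary Points}

The next result is \cite[Theorem 3.12 and Corollary 3.13]{BS2017}.
Our proof of the main theorem does not use it.
We include it because it follows from Lemma \ref{lem:direction} once the multipliers are bounded, which is done by the usual CPLD argument, see \cite{QW2000} and \cite[Proposition 3.11]{BS2017}.

\begin{corollary}\label{cor:isolated}
	Let $(x^*,y^*)\in Z$ be M-stationary and let CC-CPLD hold at $x^*$.
	\begin{enumerate}[label=(\alph*)]
		\item If \eqref{eq:soc} holds for all $d\in\cC(x^*,y^*)\setminus\{0\}$ and all M-multipliers $\omega$ of $x^*$, then every M-stationary point $(x,y)$ near $(x^*,y^*)$ has $x=x^*$.
		\item If the same holds for all $d\in\cC_\cX(x^*)\setminus\{0\}$, then every M-stationary point $(x,y)$ with $x$ near $x^*$ has $x=x^*$.
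	\end{enumerate}
\end{corollary}

\begin{proof}
	Otherwise, as $Y$ is compact, there are M-stationary points $(x^k,y^k)\to(x^*,\bar y)$ with $x^k\ne x^*$, where $\bar y=y^*$ in case (a).
	Choose M-multipliers $\omega^k$ of minimal support.
	The corresponding gradients at $x^k$ are linearly independent, since otherwise we could move $\omega^k$ along a linear dependence until the first of its nonzero entries vanishes.
	If $\|\omega^k\|\to\infty$, an accumulation point of $\omega^k/\|\omega^k\|$ is a nonzero solution of \eqref{eq:cq} whose support lies in $\supp(\omega^k)$ for infinitely many $k$, contrary to CC-CPLD.
	So a subsequence of $(\omega^k)$ converges.
	Both products in \eqref{eq:almost} vanish, and Lemma \ref{lem:direction} contradicts \eqref{eq:soc}.
\end{proof}

\section{Convergence of the Scholtes Regularization}\label{sec:scholtes}

For $t\ge0$ the regularized program is
\[
	\NLP(t):\qquad\min\ f(x)\st(x,y)\in Z(t):=\{(x,y)\in X\times Y\mid -te\le x\circ y\le te\}.
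\]
Let $t>0$ and let $(x,y)$ be a local minimum of $\NLP(t)$.
We apply Theorem \ref{thm:fj} with $P=\R^n\times Y$.
At most one of the constraints $\pm x_iy_i\le t$ is active, so we can merge their multipliers into one signed number $\eta_i$.
After scaling we obtain
\begin{equation}\label{eq:fjx}
	\begin{gathered}
		\alpha\nabla f(x)+Dg(x)^T\lambda+Dh(x)^T\mu+\eta\circ y=0,\qquad\|(\alpha,\lambda,\mu,\eta)\|_1=1,\\
		\alpha\ge0,\qquad\lambda\ge0,\qquad\lambda\circ g(x)=0,\qquad\eta_ix_iy_i=t|\eta_i|\quad(i=1,\dots,n),
	\end{gathered}
\end{equation}
and, with multipliers $\nu^+,\nu^-\ge0$ and $\delta\ge0$ for the inequalities of $Y$,
\begin{equation}\label{eq:fjy}
	\eta\circ x+\nu^+-\nu^-=\delta e,\qquad\nu^+\circ(e-y)=\nu^-\circ y=0,\qquad\delta\,(e^Ty-n+\kappa)=0.
\end{equation}
The KKT points of $\NLP(t)$ are the points of $Z(t)$ at which this system has a solution with $\alpha>0$.
We use \eqref{eq:fjy} only once, to derive the following inequality.

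\begin{lemma}\label{lem:eta}
	If $t>0$ and $(x,y)\in Z(t)$, every solution of \eqref{eq:fjx} and \eqref{eq:fjy} satisfies
	\begin{equation}\label{eq:eta}
		|\eta_i|\le y_i\qquad(i=1,\dots,n).
	\end{equation}
\end{lemma}

\begin{proof}
	Let $F:=\{j\mid y_j<1\}$.
	For $j\in F$, multiplying row $j$ of the first equation in \eqref{eq:fjy} by $y_j$ gives $|\eta_j|=(\delta/t)\,y_j$.
	The claim is clear if $y_i=1$ or $\eta_i=0$.
	Otherwise $i\in F$, $y_i>0$ and $\delta>0$.
	Then $e^Ty=n-\kappa$, so $\sum_{j\in F}y_j$ is a positive integer and
	\[
		\frac\delta t\le\frac\delta t\sum_{j\in F}y_j=\sum_{j\in F}|\eta_j|\le1.
	\]
	Hence $|\eta_i|=(\delta/t)\,y_i\le y_i$.
\end{proof}

Fix $x^*\in\cX$.
For $r\ge0$ let $W(r)$ be the set of all $w=(t,x,y,\alpha,\lambda,\mu,\eta)$ which satisfy \eqref{eq:fjx}, \eqref{eq:eta} and
\[
	0\le t\le r,\qquad\|x-x^*\|\le r,\qquad(x,y)\in Z(t).
\]
This set is compact; note that $t=0$ is allowed.
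By Lemma \ref{lem:eta}, every local minimum and every KKT point $(x,y)$ of $\NLP(t)$ with $0<t\le r$ and $x\in B_r(x^*)$ extends to an element of $W(r)$.

\begin{proposition}\label{prop:alpha}
	If CC-MFCQ holds at $x^*$, there is $r_0>0$ such that $\alpha>0$ on $W(r_0)$.
\end{proposition}

\begin{proof}
	The compact sets $W(r)\cap\{\alpha=0\}$ decrease to $W(0)\cap\{\alpha=0\}$ as $r\downarrow0$, so it suffices to show that the latter is empty.
	An element of it has $x=x^*$ and $x^*\circ y=0$.
	Hence $(\lambda,\mu,\eta\circ y)$ solves \eqref{eq:cq} and vanishes.
	By \eqref{eq:eta} also $\eta_i^2\le|\eta_i|y_i=0$ for all $i$, which contradicts the normalization in \eqref{eq:fjx}.
\end{proof}

Consequently
\[
	\omega(w):=\alpha^{-1}(\lambda,\mu,\eta\circ y)
\]
is a continuous function on $W(r_0)$, and $(x,\omega(w))$ satisfies \eqref{eq:stat}.

We come to the main theorem.
Its parts (a)--(d) contain the corresponding parts of \cite[Theorem 4.5]{BS2017}, and the two error bounds are additional.

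\begin{theorem}\label{thm:main}
	Let CC-MFCQ hold at $x^*\in\cX$.
	Then the following is true for all sufficiently small $r>0$.
	\begin{enumerate}[label=(\alph*)]
		\item Suppose that $x^*$ is a strict local minimum of \eqref{eq:cc}, or that $\|x^*\|_0=\kappa$ and $(x^*,y^*)$ is a strict local minimum of \eqref{eq:ref} with respect to $x$.
		Then there is $T>0$ such that, for every $t\in(0,T]$, $\NLP(t)$ has a local minimum $(x,y)$ with $x\in B_r(x^*)$ which is a KKT point.

		\item If $t_k\downarrow0$ and $(x^k,y^k)$ are KKT points of $\NLP(t_k)$ with $x^k\in B_r(x^*)$, then this sequence has accumulation points, and all of them are S-stationary.

		\item Suppose that $f,g,h$ are twice continuously differentiable, $\|x^*\|_0=\kappa$, $(x^*,y^*)$ is a strict local minimum of \eqref{eq:ref} with respect to $x$, and \eqref{eq:soc} holds for all $d\in\cC(x^*,y^*)\setminus\{0\}$ and all S-multipliers $\omega$ of $(x^*,y^*)$.
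		Then there are $T,c>0$ such that, for every $t\in(0,T]$, $\NLP(t)$ has KKT points $(x,y)$ with $x\in B_r(x^*)$, and each of them satisfies
		\[
			\|x-x^*\|+\|y-y^*\|\le ct.
		\]
		In particular, $(x^k,y^k)\to(x^*,y^*)$ for every sequence as in (b).

		\item Suppose that $f,g,h$ are twice continuously differentiable, $x^*$ is a strict local minimum of \eqref{eq:cc}, and \eqref{eq:soc} holds for all $d\in\cC_\cX(x^*)\setminus\{0\}$ and all M-multipliers $\omega$ of $x^*$.
		Then there are $T,c>0$ such that, for every $t\in(0,T]$, $\NLP(t)$ has KKT points $(x,y)$ with $x\in B_r(x^*)$, and each of them satisfies
		\[
			\|x-x^*\|\le ct.
		\]
		In particular, $x^k\to x^*$ for every sequence as in (b).
	\end{enumerate}
\end{theorem}

\begin{proof}
	Throughout, $r\le r_0$ with $r_0$ from Proposition \ref{prop:alpha}.

	We first dispose of the case $(x^*,y^*)\in Z$ with $\|x^*\|_0=\kappa$.
	Here $y^*$ equals $0$ on $S:=\supp(x^*)$ and $1$ elsewhere, so S- and M-multipliers coincide.
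	Choose $\rho>0$ with $|x_i|\ge\rho$ for all $i\in S$ and $x\in B_\rho(x^*)$.
	If $t\geq0$, $(x,y)\in Z(t)$ and $x\in B_\rho(x^*)$, then $e^Ty\ge n-\kappa$ gives
	\begin{equation}\label{eq:y}
		\|y-y^*\|_1=\sum_{i\in S}y_i+\sum_{i\notin S}(1-y_i)\le2\sum_{i\in S}y_i\le\frac{2\kappa}{\rho}\,t.
	\end{equation}
	For $t=0$ this says that $Z$ coincides with $\cX\times\{y^*\}$ over $B_\rho(x^*)$.
	Hence $\cC_\cX(x^*)=\cC(x^*,y^*)$, and if $(x^*,y^*)$ is a strict local minimum with respect to $x$, then $x^*$ is a strict local minimum of \eqref{eq:cc}.
	Thus the second case of (a) reduces to the first, and (c) follows from (d) and \eqref{eq:y}.

	\smallskip
	(a)\quad Let $r$ be so small that $f(x)>f(x^*)$ for all $x\in\cX$ with $0<\|x-x^*\|\le r$.
	As $t\downarrow0$, the compact sets
	\[
		K(t):=\{(x,y)\in Z(t)\mid\|x-x^*\|=r,\ f(x)\le f(x^*)\}
	\]
	decrease to $K(0)=\emptyset$.
	So $K(T)=\emptyset$ for some $T\in(0,r]$.
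	For $t\in(0,T]$ minimize $f$ over the compact set $\{(x,y)\in Z(t)\mid\|x-x^*\|\le r\}$, which contains a point with $x=x^*$.
	A minimizer has $f(x)\le f(x^*)$ and is not in $K(t)$, so $x\in B_r(x^*)$.
	It is therefore a local minimum of $\NLP(t)$.
	Its Fritz John multipliers have $\alpha>0$ by Proposition \ref{prop:alpha}, so it is a KKT point.

	\smallskip
	(b)\quad For large $k$, extend $(t_k,x^k,y^k)$ to $w^k\in W(r)$.
	By compactness, $(x^k,y^k)$ has accumulation points, and each of them, say $(\bar x,\bar y)$, is part of some $\bar w\in W(r)$ with $\bar t=0$.
	Then $(\bar x,\bar y)\in Z$, and $\omega(\bar w)$ is an S-multiplier, since its last block $\bar\eta\circ\bar y/\bar\alpha$ vanishes wherever $\bar y$ does.

	\smallskip
	(d)\quad Part (a) provides KKT points for $0<t\le T$, where $T\le r$.
	It remains to find $r_1,c>0$ with $\|x-x^*\|\le ct$ on $W(r_1)$; then every small $r\le r_1$ will do.
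	If there are none, we can choose $w^k\in W(r_0/k)$ with $s_k:=\|x^k-x^*\|>kt_k$.
	On a subsequence $w^k$ converges in $W(r_0)$.
	Then $x^k\to x^*$, $\alpha_k$ has a positive limit, and $y^k$ and $\omega^k:=\omega(w^k)$ converge.
	By feasibility and \eqref{eq:fjx}, with $\gamma^k$ the last block of $\omega^k$,
	\[
		|y_i^kx_i^k|\le t_k=o(s_k),\qquad0\le\gamma_i^kx_i^k=t_k|\eta_i^k|/\alpha_k=o(s_k).
	\]
	Lemma \ref{lem:direction} yields an M-multiplier of $x^*$ and a nonzero $d\in\cC_\cX(x^*)$ which violate \eqref{eq:soc}, a contradiction.
\end{proof}

The order of the bounds in (c) and (d) cannot be improved.

\begin{example}
	Consider
	\[
		\min_{x\in\R^2}\ (x_1-1)^2+(x_2-1)^2\st\|x\|_0\le1.
	\]
	The strict local minimum $x^*=(1,0)$, with $y^*=(0,1)$, satisfies all assumptions of Theorem \ref{thm:main}.
	At a KKT point of $\NLP(t)$ with $x$ near $x^*$, the equation $2\alpha(x_2-1)+\eta_2y_2=0$ forces $\eta_2\ne0$.
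	Hence $|x_2|y_2=t$ and $|x_2-x_2^*|\ge t$.
\end{example}

\section{Conclusion}

We derived the local convergence theorem of \cite{BS2017} from the Fritz John rule, the inequality \eqref{eq:eta} and the expansion \eqref{eq:key}.
The inequality makes it enough to apply CC-MFCQ once, at $x^*$ and $t=0$.
Existence of KKT multipliers, their boundedness and S-stationarity of the limits then all come from the compactness of one set.
The expansion applies to the regularized programs themselves.
This removes the need to prove local uniqueness of M-stationary points first, and it gives the sharp order of the error.

\begin{thebibliography}{99}

\bibitem{AB2016}
L.~Adam and M.~Branda.
Nonlinear chance constrained problems: optimality conditions, regularization and solvers.
\emph{Journal of Optimization Theory and Applications}, 170(2):419--436, 2016.

\bibitem{BBCS2017}
M.~Branda, M.~Bucher, M.~\v{C}ervinka, and A.~Schwartz.
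Convergence of a Scholtes-type regularization method for cardinality-constrained optimization problems with an application in sparse robust portfolio optimization.
arXiv:1703.10637, 2017.

\bibitem{B2026}
F.~P. Broesamle.
A general penalty-method and a general regularization-method for cardinality-constrained optimization problems.
Preprint, Optimization Online, 2026.

\bibitem{BS2017}
M.~Bucher and A.~Schwartz.
Second order optimality conditions and improved convergence results for a Scholtes-type regularization for a continuous reformulation of cardinality constrained optimization problems.
arXiv:1709.01368, 2017.

\bibitem{BKS2016}
O.~P. Burdakov, C.~Kanzow, and A.~Schwartz.
Mathematical programs with cardinality constraints: reformulation by complementarity-type conditions and a regularization method.
\emph{SIAM Journal on Optimization}, 26(1):397--425, 2016.

\bibitem{CKS2016}
M.~\v{C}ervinka, C.~Kanzow, and A.~Schwartz.
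Constraint qualifications and optimality conditions for optimization problems with cardinality constraints.
\emph{Mathematical Programming}, 160:353--377, 2016.

\bibitem{C1983}
F.~H. Clarke.
\emph{Optimization and Nonsmooth Analysis}.
Wiley, New York, 1983.

\bibitem{FMPSW2013}
M.~Feng, J.~E. Mitchell, J.-S. Pang, X.~Shen, and A.~W\"achter.
Complementarity formulations of $\ell_0$-norm optimization problems.
Technical report, Northwestern University, 2013.

\bibitem{GLY2013}
L.~Guo, G.-H. Lin, and J.~J. Ye.
Second-order optimality conditions for mathematical programs with equilibrium constraints.
\emph{Journal of Optimization Theory and Applications}, 158(1):33--64, 2013.

\bibitem{IKS2013}
A.~F. Izmailov, A.~S. Kurennoy, and M.~V. Solodov.
A note on upper Lipschitz stability, error bounds, and critical multipliers for Lipschitz-continuous KKT systems.
\emph{Mathematical Programming}, 142:591--604, 2013.

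\bibitem{LS2022}
S.~L\"ammel and V.~Shikhman.
Extended convergence analysis of the Scholtes-type regularization for cardinality-constrained optimization problems.
arXiv:2212.14577, 2022.

\bibitem{M2019}
P.~Mehlitz.
On the linear independence constraint qualification in disjunctive programming.
arXiv:1902.01614, 2019.

\bibitem{QW2000}
L.~Qi and Z.~Wei.
On the constant positive linear dependence condition and its application to SQP methods.
\emph{SIAM Journal on Optimization}, 10(4):963--981, 2000.

\bibitem{RW2004}
D.~Ralph and S.~J. Wright.
Some properties of regularization and penalization schemes for MPECs.
\emph{Optimization Methods and Software}, 19(5):527--556, 2004.

\bibitem{R1982}
S.~M. Robinson.
Generalized equations and their solutions, part II: applications to nonlinear programming.
\emph{Mathematical Programming Study}, 19:200--221, 1982.

\bibitem{S2001}
S.~Scholtes.
Convergence properties of a regularization scheme for mathematical programs with complementarity constraints.
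\emph{SIAM Journal on Optimization}, 11(4):918--936, 2001.

\end{thebibliography}

\end{document}
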